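# The Exact Price of Honest Prediction for Sparse Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yano, Kaneko and Komaki showed that the minimax Kullback–Leibler risk for predicting $n$ Poisson counts with at most $s$ nonzero means is asymptotically $\mathcal C_r s\log(n/s)$, and that it can be attained without knowing $s$. Here $r$ is the ratio of current to future exposure. We determine how far this adaptation extends to statements that are honest, that is, valid for every parameter. We consider data-driven bounds on the realized loss and joint prediction sets, the latter measured by log-volume on the square-root scale. Suppose that $s\to\infty$, $s/n\to0$, $r$ is bounded, and $\log(1+1/r)=o(\log(n/s))$. Then the smallest worst-case size of either kind of statement over $s$-sparse means is asymptotically $\Psi(r\log s)\,\mathcal C_r s\log(n/s)$, and a procedure that does not use $s$ attains it. The factor $\Psi(a)>1$ solves an extremal problem for entire functions. It is within $0.2\%$ of $\coth^2 b$, where $b\tanh b=a$. In this regime, honesty is therefore asymptotically free if and only if $r\log s\to\infty$.

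**Keywords:** Adaptation; Entire function; Honest confidence set; Kullback–Leibler divergence; Poisson model; Prediction set; Unseen species.

## 1. Introduction

A predictive density is a forecast together with a description of its uncertainty. A bound on its minimax risk, however, does not tell the user how good a particular forecast is. Under sparsity the bound involves the number of nonzero means, which is unknown even when the predictive density does not need it.

Yano, Kaneko and Komaki [19] constructed adaptive minimax predictive densities for sparse Poisson models, and examined the coverage of the associated prediction sets by simulation. This paper asks whether their guarantee can be replaced by one that is computed from the data and holds for all parameters. We find the exact first-order cost of this requirement. It vanishes at every fixed forecast horizon, and it appears once the horizon is of the order of the logarithm of the sparsity.

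### 1.1. Problem setting and contributions

Let $X_i\sim\mathrm{Po}(r\theta_i)$ and $Y_i\sim\mathrm{Po}(\theta_i)$, $i=1,\dots,n$, be independent, with $r>0$ known. We observe $X$ and predict $Y$, whose density is $q(\cdot\mid\theta)$. A predictive density $\hat q$ has loss
$$L(\theta,\hat q(\cdot;x))=\sum_{y\in\mathbb N^n}q(y\mid\theta)\log\frac{q(y\mid\theta)}{\hat q(y;x)}$$
and risk $R(\theta,\hat q)=\mathbb E_\theta L(\theta,\hat q(\cdot;X))$. Let $\Theta[s]=\{\theta\in\mathbb R_+^n:\|\theta\|_0\le s\}$, and let $\mathcal R(\Theta[s])$ be the minimax risk on this set. For fixed $r$ and $s/n\to0$, it is shown in [19] that
$$\mathcal R(\Theta[s])\sim\mathcal C_r\,s\log(n/s),\qquad \mathcal C_r=\Big(\frac r{r+1}\Big)^r\frac1{r+1}.$$

We study two kinds of statements.

- A *Kullback–Leibler ball* is a pair $(\hat q,\hat\rho)$. It *covers* if $L(\theta,\hat q(\cdot;X))\le\hat\rho(X)$. Its *size* is $\hat\rho(X)$.
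- A *prediction set* $S(X)\subset\mathbb N^n$ *covers* if $Y\in S(X)$. Its *size* is $\log\operatorname{vol}S(X)$, where
$$\operatorname{vol}S=\sum_{y\in S}v(y),\qquad v(y)=\prod_{i=1}^n(1+y_i)^{-1/2}.$$

This volume is a discrete version of Lebesgue measure after the square-root transformation. Cardinality is unsuitable, because one large mean forces every valid set to be large.

Fix $\alpha,\alpha'>0$ with $\alpha+\alpha'<1$. A ball or set is *honest on* $\Theta'$ if it covers with probability at least $1-\alpha$ at every $\theta\in\Theta'$. Let $\mathcal B(s;\Theta')$ be the infimum of those $\rho$ for which some ball, honest on $\Theta'$, satisfies
$$\inf_{\theta\in\Theta[s]}\mathbb P_\theta(\text{size}\le\rho)\ge1-\alpha'.$$
Define $\mathcal V(s;\Theta')$ in the same way for prediction sets.

We allow $s=s_n$ and $r=r_n$ to vary as follows.

**Condition 1.1.** We have $s_n\to\infty$, $s_n/n\to0$, $\sup_n r_n<\infty$, and $\log(1+1/r_n)=o(\log(n/s_n))$.

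This includes fixed $r$. When $s=n^c$ with $0<c<1$, it also includes $r=(\log n)^{-d}$ for every $d>0$. Under Condition 1.1, our contributions are the following.

1. The minimax risk, and the optimal sizes for known $s$, are all asymptotic to $\mathcal C_r s\log(n/s)$ (Theorem 2.1).
2. Honesty on $\mathbb R_+^n$ multiplies both optimal sizes by exactly $\Psi(r\log s)$ (Theorem 2.2). The lower bound holds for all sets and for balls with arbitrary centers.
3. The optimal sizes are attained without knowing $s$, using a predictive density from [19] with a suitable calibration (Theorem 2.3).
4. For fixed $r$, the highest-density credible sets of that same predictive density have worst-case coverage tending to zero (Proposition 2.2).

### 1.2. Literature review

Sharp minimax predictive risks under sparsity were obtained in [12] for Gaussian models and in [19] for Poisson models. Recent work includes [20] on the horseshoe prior and [11] on unconstrained Poisson means. These optimality results concern risk. We know of no earlier result on the optimal size of honest Kullback–Leibler balls or joint prediction sets in the sparse Poisson model.

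For Gaussian means, honest Euclidean balls have squared radius of order at least $\sqrt n$, however sparse the truth is [2, 10]. See [14] for sparse regression. Adaptation can be recovered by removing part of the parameter space [3], and then sharp constants are sometimes available [13].

Our problem is governed by the number of coordinates with $X_i=0$ and $Y_i>0$. This is the unseen species problem of [6, 8]. Orlitsky, Suresh and Wu [15] proved that its prediction horizon is logarithmic in the sample size. Polyanskiy and Wu [17] found the rates at a fixed horizon up to logarithms. Eriksson [7] sharpened the upper bounds, including at logarithmic horizons, and gave prediction intervals at short horizons or under a power law. For the related problem of support size estimation, the sample complexity bounds of Wu and Yang [18] differ by a factor of about six. The occurrence of the scale $r\log s$ is to be expected from these works, which determine orders of magnitude. We obtain matching constants throughout the transition.

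Several of our tools are borrowed. Duality between linear estimators and pairs of priors comes from [5, 9, 17], and its combination with the three-lines theorem from [16, 17]. Our explicit majorant is a classical Chebyshev-type entire function [1], playing the role of the polynomials in [18]. The step that yields exact constants is a pair of matching lemmas (Lemmas 3.5 and 3.6), which show that the relevant class of Poisson expectations is, in the limit, a class of entire functions of one precise type.

### 1.3. Organization and notation

Section 2 states and discusses the results. Section 3 proves the theorems, and Section 4 proves the auxiliary lemmas. Section 5 concludes. The propositions are proved in Appendix A.

We write
$$t=1/r,\qquad p=\frac r{r+1},\qquad \ell=1+\log(1+t),\qquad \Lambda=\log(n/s).$$
Under Condition 1.1, $\ell=o(\Lambda)$, and $\mathcal C_r\ge1/\{e(1+r)\}$ is bounded away from zero. The Poisson mass function is $\mathrm{po}(k;\lambda)$. We also put
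$$K=\#\{i:X_i\ge1\},\qquad \hat s=\max(1,K),\qquad f(\mu)=e^{-\mu}(1-e^{-t\mu}).$$
Thus $f(r\theta_i)=\mathbb P_\theta(X_i=0,Y_i\ge1)$.

## 2. Honest prediction for sparse Poisson models

### 2.1. Main results

Let $q^*$ be the predictive density of [19] with slab exponent $\kappa=1$ and the scaling recommended there, based on the prior $\Pi[L^*\hat s/n,1]$. Explicitly, with $H=p^r\hat s/n$, it is the product of
$$q_i^*(y_i)=\begin{cases}\dbinom{x_i+y_i}{y_i}p^{x_i+1}(1-p)^{y_i},&x_i\ge1,\\[2mm]\dfrac{1\{y_i=0\}+Hp(1-p)^{y_i}}{1+H},&x_i=0.\end{cases}$$

The first theorem is the benchmark. For fixed $r$, its statements about risk are essentially those of [19].

**Theorem 2.1.** Under Condition 1.1,
$$\mathcal R(\Theta[s])\sim\sup_{\theta\in\Theta[s]}R(\theta,q^*)\sim\mathcal B(s;\Theta[s])\sim\mathcal V(s;\Theta[s])\sim\mathcal C_r\,s\log(n/s).$$

For $a>0$, let $\mathcal F_a$ consist of the entire functions $F$ with the following properties: $F$ is real on $\mathbb R$; $F(0)=0$; $\|F\|:=\sup_{\lambda\ge0}|F(\lambda)|<\infty$; and $\xi\mapsto F(\xi^2)$ has exponential type at most $2\sqrt a$. By [4, Theorem 6.2.4], such a function satisfies
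$$|F(z)|\le\|F\|\exp\big(2\sqrt a\,|\operatorname{Im}\sqrt z|\big),\qquad z\in\mathbb C.\tag{2.1}$$
Define
$$\Psi(a)=\inf\big\{\|F\|:\ F\in\mathcal F_a,\ F(\lambda)\ge1-e^{-\lambda}\text{ for all }\lambda\ge0\big\}.$$

The second theorem is our main result.

**Theorem 2.2.** Under Condition 1.1,
$$\mathcal B(s;\mathbb R_+^n)\sim\mathcal V(s;\mathbb R_+^n)\sim\Psi(r\log s)\,\mathcal C_r\,s\log(n/s).$$
The same holds with $\mathbb R_+^n$ replaced by $\Theta[s']$, provided that $s'/\{s\Psi(r\log s)\}\to\infty$.

The factor $\Psi$ is almost elementary.

**Proposition 2.1.**

(a) We have $\Psi(a)>1$. The function $\Psi(a)$ is nonincreasing and $a\Psi(a)$ is nondecreasing. In particular, $\Psi$ is continuous.

(b) If $b>0$ solves $b\tanh b=a$, then
$$\big\{1-e^{-(b^2+\pi^2)/a}\big\}\coth^2b\le\Psi(a)\le\coth^2b.$$
The exponential term is at most $e^{-2\pi}<0.002$.

(c) We have $\Psi(a)\le1+1/a$, and $\Psi(a)=1/a+1/3+O(a)$ as $a\to0$.

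We now construct the optimal procedure. For each integer $j\ge1$, let $F_j$ minimize $\|F\|$ among $F\in\mathcal F_j$ with $F\ge f$ on $[0,\infty)$. Lemma 3.4 supplies a feasible function, and a minimizer exists by (2.1) and Montel's theorem. Define $g_j$ and $G_j$ by
$$e^zF_j(z)=\sum_{k\ge0}g_j(k)\frac{z^k}{k!},\qquad G_j=4\sqrt j\,e^{j/2}\|F_j\|.$$
With $\gamma=\alpha/4$ and $\bar K=2K+4/\gamma$, put
$$\hat w=\min\Big\{t\bar K,\ \min_{1\le j\le n}\Big(\sum_{i=1}^ng_j(X_i)+jG_j\sqrt{2\bar K/\gamma}\Big)_+\Big\}.$$
For $u\ge0$, let
$$\rho(u)=\big(u+\sqrt{u/\gamma}\big)\{\log(n/\hat s)+\ell\}+\hat s+8\ell\bar K/\gamma.$$
Finally, set
$$T(x,y)=\log\frac{v(y)}{q^*(y;x)},\qquad\hat\rho=\rho(\hat w),\qquad\hat S=\{y:T(X,y)\le\hat\rho\}.$$
None of these quantities depends on $s$.

**Theorem 2.3.** For all $n$ and $r$, the ball $(q^*,\hat\rho)$ and the set $\hat S$ are honest on $\mathbb R_+^n$, and $\log\operatorname{vol}\hat S\le\hat\rho$. Under Condition 1.1, for every $\varepsilon>0$,
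$$\inf_{\theta\in\Theta[s]}\mathbb P_\theta\Big(\hat\rho\le(1+\varepsilon)\Psi(r\log s)\,\mathcal C_r\,s\log(n/s)\Big)\to1.$$

### 2.2. Discussions

#### 2.2.1. Risk and honesty

Under Condition 1.1, the results give three regimes.

| Regime | Optimal honest size divided by the minimax risk |
|---|---|
| $r\log s\to\infty$ | tends to $1$ |
| $r\log s\to a\in(0,\infty)$ | tends to $\Psi(a)>1$ |
| $r\log s\to0$ | asymptotic to $1/(r\log s)$ |

For example, $\Psi(2)\approx1.07$, $\Psi(1)\approx1.44$ and $\Psi(1/2)\approx2.38$.

The density $q^*$ is adaptive minimax in all three regimes. In the last two, no procedure can verify from the data that its loss is as small as the minimax risk. The obstruction is a large group of coordinates with small means. They are indistinguishable from part of an $s$-sparse signal in the current sample, but produce many new nonzero counts in the future.

The first regime includes every fixed $r$. There, honest adaptation holds with the sharp constant and without removing any parameters. This contrasts with the Gaussian results in [2, 10]. The reason is that a zero Poisson mean produces no noise, so the fluctuations of our statistics depend on $s$ and not on $n$.

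#### 2.2.2. Credible sets

One might hope to calibrate $q^*$ by its own probabilities. Let $c(x)$ be the smallest $c$ for which $\{y:T(x,y)\le c\}$ has $q^*(\cdot;x)$-probability at least $1-\alpha$. Let $S^{\rm cr}(x)$ be the corresponding set. It is the highest-density set relative to $\operatorname{vol}$.

**Proposition 2.2.** Fix $r>0$, and let $s\to\infty$ and $s/n\to0$. Then
$$\inf_{\theta\in\Theta[s]}\mathbb P_\theta\big(Y\in S^{\rm cr}(X)\big)\to0.$$

Thus $\hat S$ and $S^{\rm cr}$ are level sets of the same function, and the choice of level decides coverage. There is no conflict with the simulations in [19], which use strong signals and differently constructed sets.

## 3. Proofs of main theorems

### 3.1. Supporting lemmas

Let $\mu_i=r\theta_i$ and $U=\#\{i:X_i=0,\ Y_i\ge1\}$. Put
$$m=\mathbb E_\theta K=\sum_i(1-e^{-\mu_i}),\qquad w=\mathbb E_\theta U=\sum_if(\mu_i).$$
The maximum of $f(r\lambda)$ is $\mathcal C_r$, attained at $\lambda^*=\log(1+t)$. Also, $f(\mu)\le t\mu e^{-\mu}\le t(1-e^{-\mu})$. Hence
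$$f(\mu)\le\min(\mathcal C_r,t\mu),\qquad w\le tm.\tag{3.1}$$
Since $u\log(s/u)\le s$, we have for $x,B>0$ that
$$u\log(s/x)\le u\log B+s\qquad\text{whenever }0\le u\le Bx.\tag{3.2}$$
For $k\ge1$, Stirling's bounds read $\sqrt{2\pi k}\le k!(e/k)^k\le e\sqrt k$. Together with $\log x\le x-1$, they give, for $k\in\mathbb N$ and $\lambda>0$,
$$0\le\log\frac{(1+k)^{-1/2}}{\mathrm{po}(k;\lambda)}\le1+\frac{(k-\lambda)^2}{\lambda}.\tag{3.3}$$
In particular, $q(y\mid\theta)\le v(y)$, so that
$$L(\theta,q^*(\cdot;X))\le\mathbb E_\theta[T(X,Y)\mid X].\tag{3.4}$$

The first two lemmas reduce the upper bounds to bounding $w$.

**Lemma 3.1.** There is a function $D=D(X,Y)\ge0$ such that $\mathbb E_\theta D\le8\ell m$ for every $\theta$, and
$$T(X,Y)\le U\{\log(n/\hat s)+\ell\}+\hat s+D.$$

**Lemma 3.2.** Let $\tilde w$ be a statistic with $0\le\tilde w\le t\bar K$.

(a) The set $\{y:T(X,y)\le\rho(\tilde w)\}$ has size at most $\rho(\tilde w)$. If $\mathbb P_\theta(m\le\bar K,\ w>\tilde w)\le\gamma$, then this set and the ball $(q^*,\rho(\tilde w))$ each cover with probability at least $1-\alpha$ at $\theta$.

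(b) Assume Condition 1.1, and let $W_n\ge\mathcal C_rs$ be deterministic. On the event $\{K\le s,\ \tilde w\le W_n\}$, we have $\rho(\tilde w)\le(1+o(1))W_n\Lambda$, with a deterministic $o(1)$ term.

The third lemma is a strong converse under a product prior.

**Lemma 3.3.** Let the $\theta_i$ be i.i.d. under a prior that may depend on $n$. Put $\beta=\mathbb P(\theta_1>0)$ and $\bar w=n\mathbb Ef(r\theta_1)$. Suppose that $\beta\to0$, $\bar w\to\infty$ and $n\beta=O(\bar w)$. Then, for every $\varepsilon\in(0,1)$ and every sequence of balls or prediction sets,
$$\mathbb P\big(\text{it covers and has size at most }(1-\varepsilon)\bar w\log(1/\beta)\big)\to0.$$

The fourth lemma gives explicit majorants.

**Lemma 3.4.** For $b>0$, let $\Phi_b(z)=1-\sinh^2\sqrt{b^2-z}\,/\sinh^2b$. Then $\Phi_b\in\mathcal F_1$ and $\|\Phi_b\|=\coth^2b$. For $z\ge0$,
$$\Phi_b(z)\ge1-e^{-z/(b\tanh b)}\qquad\text{and}\qquad\Phi_b(z)\ge\min(1,z/b^2).$$

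The last two lemmas identify the critical class as $\mathcal F_{\log s}$. The first shows that slightly smaller classes can be estimated.

**Lemma 3.5.** Let $j\ge1$, $F\in\mathcal F_j$, and $e^zF(z)=\sum_kg(k)z^k/k!$. Then $g(0)=0$, $\sum_kg(k)\mathrm{po}(k;\mu)=F(\mu)$, and
$$\sup_k|g(k)|\le4\sqrt j\,e^{j/2}\|F\|.$$

The second produces the least favorable pair. From now on, write
$$\psi=\mathcal C_r\Psi(r\log s),\qquad\omega_k=\frac1{(k+1)(k+2)}.$$
For finitely supported measures $\nu_0,\nu_1$ on $(0,\infty)$, with total masses $|\nu_0|,|\nu_1|$, put
$$\Delta_k=\int\mathrm{po}(k;\mu)\,d(\nu_1-\nu_0)(\mu),\qquad\|\Delta\|^2=\sum_{k\ge1}\Delta_k^2/\omega_k.$$

**Lemma 3.6.** Assume Condition 1.1 and fix $\varepsilon\in(0,1)$. There is $M<\infty$ such that, for all large $n$, some pair $\nu_0,\nu_1$ satisfies
$$|\nu_0|\le1,\qquad|\nu_1|\le M\psi,\qquad\int f\,d\nu_1\ge(1-\varepsilon)\psi,\qquad\|\Delta\|\le\frac1{\sqrt s\log s}.$$

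### 3.2. Proof of Theorem 2.1

*Step 1: Lower bounds.* Fix $\varepsilon\in(0,1)$. Let the $\theta_i$ independently equal $\lambda^*$ with probability $\beta=(1-\varepsilon)s/n$, and zero otherwise. Then $\theta\in\Theta[s]$ with probability tending to one, and $\bar w=(1-\varepsilon)\mathcal C_rs$.

Suppose that a procedure is honest on $\Theta[s]$ and has size at most $\rho_n$ with probability at least $1-\alpha'$ throughout $\Theta[s]$. Under the prior, it both covers and has size at most $\rho_n$ with probability at least $1-\alpha-\alpha'-o(1)$. Lemma 3.3 then gives $\rho_n\ge(1-\varepsilon)^2\mathcal C_rs\Lambda$ for large $n$.

Applied to a ball with deterministic radius, the same lemma shows that the loss of any $\hat q$ exceeds $(1-\varepsilon)^2\mathcal C_rs\Lambda$ with probability tending to one. Since the loss is nonnegative,
$$\sup_{\Theta[s]}R(\theta,\hat q)\ge\mathbb E\big[L\,1\{\theta\in\Theta[s]\}\big]\ge(1-o(1))(1-\varepsilon)^2\mathcal C_rs\Lambda.$$
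Letting $\varepsilon\to0$ gives all the lower bounds.

*Step 2: Upper bounds.* On $\Theta[s]$ we have $K\le s$ and $w\le\mathcal C_rs$. By (3.1), Lemma 3.2 applies with $\tilde w=\min(\mathcal C_rs,t\bar K)$. This bounds $\mathcal B$ and $\mathcal V$.

For the risk, (3.4) and Lemma 3.1 give
$$R(\theta,q^*)\le w(\Lambda+\ell)+\mathbb E_\theta[U\log(s/\hat s)]+9\ell s.$$
The middle term vanishes if $m=0$, so assume $m>0$. Let $K_{-i}$ be the count $K$ without coordinate $i$. Its mean satisfies $m_{-i}\ge m-1$, and
$$\mathbb E_\theta\frac1{1+K_{-i}}=\int_0^1\mathbb E_\theta x^{K_{-i}}\,dx\le\int_0^1e^{-(1-x)m_{-i}}dx\le\frac2{1+m_{-i}}\le\frac2m.$$
On $\{X_i=0\}$ we have $\hat s\ge(1+K_{-i})/2$. Independence and Jensen's inequality, followed by (3.1) and (3.2), yield
$$\mathbb E_\theta[U\log(s/\hat s)]\le w\log(4s/m)\le w\log\{4(1+t)\}+s.$$
Hence $R(\theta,q^*)\le\mathcal C_rs\Lambda+O(\ell s)$ uniformly on $\Theta[s]$. ∎

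### 3.3. Proof of Theorem 2.2

The upper bounds follow from Theorem 2.3. For the lower bounds it suffices to treat $\Theta[s']$. Indeed, $\psi\le\Psi(r\log s)\le1+t$ for $s\ge3$ by Proposition 2.1, so $s'=n$ is an admissible choice.

*Step 1: Two priors.* Fix $\varepsilon\in(0,1/2)$, and take $\nu_0,\nu_1$ from Lemma 3.6. Let $\nu_*$ be the law of $EV/(1-V)$, where $E$ is standard exponential and $V$ is an independent uniform variable on $(0,1)$. Then
$$\int\mathrm{po}(k;\mu)\,d\nu_*(\mu)=\int_0^1(1-x)x^k\,dx=\omega_k.$$
Put $\sigma=(1-2\varepsilon)s/n$. Under prior $l\in\{0,1\}$, let the $\mu_i=r\theta_i$ be i.i.d. with law
$$(1-\beta_l)\delta_0+\sigma(\nu_l+\varepsilon\nu_*),\qquad\beta_l=\sigma(|\nu_l|+\varepsilon).$$
We have $n\beta_0\le(1-\varepsilon)s$ and $n\beta_1\le(M\psi+1)s$. In particular, $\log(1/\beta_1)\ge(1-o(1))\Lambda$, so both laws are probability measures for large $n$. With probability tending to one, $\theta\in\Theta[s]$ under prior 0 and $\theta\in\Theta[s']$ under prior 1.

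*Step 2: The priors cannot be distinguished.* Let $P_l$ be the law of $X_1$ under prior $l$. For $k\ge1$,
$$P_1(k)-P_0(k)=\sigma\Delta_k,\qquad P_0(k)\ge\sigma\varepsilon\omega_k.$$
Moreover, $P_0(0)\ge1/2$ for large $n$, and $(\sum_{k\ge1}\Delta_k)^2\le\|\Delta\|^2$ by the Cauchy–Schwarz inequality. Thus
$$n\chi^2(P_1\|P_0)\le n(\sigma/\varepsilon+2\sigma^2)\|\Delta\|^2=O\big((\log s)^{-2}\big).$$
The total variation distance between the two laws of $X$ therefore tends to zero.

*Step 3: Conclusion.* Consider a procedure that is honest on $\Theta[s']$ and has size at most $\rho_n$ with probability at least $1-\alpha'$ throughout $\Theta[s]$. The event $\{\text{size}\le\rho_n\}$ has probability at least $1-\alpha'-o(1)$ under prior 0. It depends only on $X$, so the same is true under prior 1.

Under prior 1, the procedure also covers with probability at least $1-\alpha-o(1)$. Both events therefore occur with probability bounded away from zero. This prior has
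$$\bar w\ge(1-2\varepsilon)(1-\varepsilon)\psi s,\qquad n\beta_1=O(\bar w).$$
Lemma 3.3 gives $\rho_n\ge(1-o(1))(1-2\varepsilon)(1-\varepsilon)^2\psi s\Lambda$. Let $\varepsilon\to0$. ∎

### 3.4. Proof of Theorem 2.3

*Step 1: Honesty.* By Lemma 3.5, the sum $\sum_ig_j(X_i)$ has mean $\sum_iF_j(\mu_i)\ge w$ and variance at most $G_j^2m$. Chebyshev's inequality and a union bound show that, except on an event of probability $\sum_j\gamma/(2j^2)\le\gamma$,
$$w\le\sum_ig_j(X_i)+jG_j\sqrt{2m/\gamma}\qquad\text{for all }j.$$
If also $m\le\bar K$, then $w\le\hat w$ by (3.1). Lemma 3.2(a) proves the first assertion.

*Step 2: The norm of $F_j$.* Take $j=\lfloor\log s-5\log\log s\rfloor$. We claim that
$$\|F_j\|\le(1+o(1))\psi.\tag{3.5}$$
By passing to subsequences, we may assume that $r$ converges.

Suppose that $r\to0$. If $F$ is feasible for $\Psi(rj)$, then $F(t\,\cdot)$ belongs to $\mathcal F_j$ and dominates $f$. By Proposition 2.1(a),
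$$\|F_j\|\le\Psi(rj)\le\frac{\log s}j\,\Psi(r\log s).$$
Since $\mathcal C_r\to1$, this proves (3.5).

Suppose instead that $r$ has a positive limit. Put $b^2=\mathcal C_rrj$, which tends to infinity. Lemma 3.4 and (3.1) give
$$\mathcal C_r\Phi_b(j\mu)\ge\min(\mathcal C_r,t\mu)\ge f(\mu).$$
Hence $\|F_j\|\le\mathcal C_r\coth^2b\sim\mathcal C_r\le\psi$, which again proves (3.5).

*Step 3: Size.* Let $\theta\in\Theta[s]$. Since $F_j(0)=0$, the sum $\sum_ig_j(X_i)$ has mean at most $s\|F_j\|$. Its variance is at most $G_j^2s$. With probability at least $1-j^{-2}$, it is therefore at most $s\|F_j\|+jG_j\sqrt s$. The choice of $j$ gives
$$jG_j\sqrt s\le4\|F_j\|\,s/\log s.$$
Since $\bar K=O(s)$, we obtain $\hat w\le(1+o(1))\psi s$ on this event, uniformly in $\theta$. Lemma 3.2(b) completes the proof. ∎

## 4. Proofs of auxiliary lemmas

**Proof of Lemma 3.1.** We have $1/e\le p^r\le1$ and $-\log(1-p)\le r$. If $x_i=0$, these inequalities give
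$$-\log q_i^*(y_i)\le\hat s/n+1\{y_i\ge1\}\{\log(n/\hat s)+\ell\}+ry_i.$$
The stated bound on $T$ therefore holds with $D=\sum_iD_i$, where
$$D_i=rY_i1\{X_i=0\}+1\{X_i\ge1\}\log\frac{(1+Y_i)^{-1/2}}{q_i^*(Y_i)}.$$
Each $q_i^*$ is a Poisson mixture, so $D_i\ge0$ by (3.3). The first term of $D_i$ has mean $\mu_ie^{-\mu_i}\le1-e^{-\mu_i}$. We bound the second term in two cases.

For $x_i\ge1$, dropping the binomial coefficient gives
$$-\log q_i^*(y_i)\le2x_i\log(1+t)+ry_i.\tag{4.1}$$
If $\mu_i\le1$, the second term thus has mean at most
$$2\mu_i\log(1+t)+\mu_i^2\le2\ell\mu_i\le4\ell(1-e^{-\mu_i}).$$

If $\mu_i>1$, we use the identity
$$q_i^*(y_i)=p\,\frac{\mathrm{po}(x_i;\mu_i)\,\mathrm{po}(y_i;\theta_i)}{\mathrm{po}(x_i+y_i;\mu_i+\theta_i)},\qquad x_i\ge1.$$
The denominator is at most $(1+x_i)^{-1/2}$. Two applications of (3.3) give
$$\log\frac{(1+y_i)^{-1/2}}{q_i^*(y_i)}\le\log(1+t)+2+\frac{(x_i-\mu_i)^2}{\mu_i}+\frac{(y_i-\theta_i)^2}{\theta_i}.$$
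The right side is nonnegative and has mean at most $4\ell\le7\ell(1-e^{-\mu_i})$. Summing over $i$ completes the proof. ∎

**Proof of Lemma 3.2.** (a) On the set in question, $v(y)\le e^{\rho(\tilde w)}q^*(y;X)$. Summing over $y$ bounds its volume.

The variances of $K$ and $U$ are at most their means. If $m\le4/\gamma$, then $m\le\bar K$ surely. Otherwise, $\mathbb P_\theta(K<m/2)\le4/m\le\gamma$. By this observation, Chebyshev's inequality and Markov's inequality, each of
$$m\le\bar K,\qquad U\le w+\sqrt{w/\gamma},\qquad D\le8\ell m/\gamma$$
fails with probability at most $\gamma$. When all three hold and $w\le\tilde w$, Lemma 3.1 gives $T(X,Y)\le\rho(\tilde w)$. The total failure probability is at most $4\gamma=\alpha$.

For the ball, use (3.4) and replace $U$ and $D$ by their conditional expectations given $X$. This preserves their means and does not increase the variance of $U$.

(b) Put $u=\tilde w+\sqrt{\tilde w/\gamma}$. Then $u\le(1+o(1))W_n$. Also $u\le c(1+t)\hat s$ for a constant $c\ge1$ depending only on $\gamma$. By (3.2),
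$$u\log(n/\hat s)\le u\Lambda+u\log\{c(1+t)\}+s.$$
Thus $\rho(\tilde w)\le u\Lambda+O(\ell W_n)$, and $\ell=o(\Lambda)$. ∎

**Proof of Lemma 3.3.** Given $X$, the coordinates of $\theta$ are independent, and $\mathbb P(\theta_i>0\mid X_i=0)\le\beta$. By (3.3),
$$\mathbb P(Y=y\mid X=x)\le v(y)\,\beta^{\#\{i:\,x_i=0,\ y_i\ge1\}}.$$
The variable $U$ is binomial with mean $\bar w$. Hence $U\ge u:=(1-\varepsilon/3)\bar w$ with probability tending to one.

Put $\rho=(1-\varepsilon)\bar w\log(1/\beta)$. For any prediction set,
$$\mathbb P\big(Y\in S(X),\ \log\operatorname{vol}S(X)\le\rho,\ U\ge u\big)\le e^\rho\beta^u\to0.$$
This proves the claim for sets.

For a ball with center $\hat q$, let $Z=\{i:X_i=0,\ Y_i\ge1\}$. Let $\hat q_Z(\cdot;X)$ be the law of this set when $Y$ is drawn from $\hat q(\cdot;X)$. Under the prior, $\mathbb P(Z=z\mid X)\le\beta^{|z|}$.

Put $\rho'=(1-2\varepsilon/3)\bar w\log(1/\beta)$. At most $e^{\rho'}$ sets $z$ satisfy $\hat q_Z(z;X)\ge e^{-\rho'}$. Consequently,
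$$\mathbb P\big(\hat q_Z(Z;X)\ge e^{-\rho'}\big)\le\mathbb P(U<u)+e^{\rho'}\beta^u\to0.$$
By Markov's inequality, the conditional probability of this event given $(\theta,X)$ tends to zero in probability. Since $-\log\hat q_Z\ge0$,
$$\mathbb E[-\log\hat q_Z(Z;X)\mid\theta,X]\ge(1-o_P(1))\rho'.$$

Given $(\theta,X)$, the set $Z$ lies in the support of $\theta$, so its entropy is at most $\|\theta\|_0\log2$. This is $O_P(\bar w)=o_P(\rho')$. The data processing inequality now gives
$$L(\theta,\hat q(\cdot;X))\ge(1-o_P(1))\rho'.$$
The right side exceeds $\rho$ with probability tending to one. ∎

**Proof of Lemma 3.4.** The function $h(x)=\sinh^2\sqrt x=(\cosh2\sqrt x-1)/2$ is entire, and $\Phi_b(\xi^2)$ has exponential type 2. For $z\ge b^2$,
$$\Phi_b(z)=1+\frac{\sin^2\sqrt{z-b^2}}{\sinh^2b},\tag{4.2}$$
which ranges over $[1,\coth^2b]$. On $[0,b^2]$, the function $\Phi_b$ increases from 0 to 1. It remains to prove the two inequalities on this interval.

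The logarithmic derivative $h'(x)/h(x)=1/(\sqrt x\tanh\sqrt x)$ is decreasing. Hence $h(b^2-z)/h(b^2)\le e^{-z/(b\tanh b)}$. Also, $h$ is convex on $[0,\infty)$ with $h(0)=0$. Hence $h(b^2-z)/h(b^2)\le1-z/b^2$. ∎

**Proof of Lemma 3.5.** Only the bound needs proof. Let $k\ge1$ and $z=ke^{i\vartheta}$ with $|\vartheta|\le\pi$. Put
$$\tau=|\operatorname{Im}\sqrt z|=\sqrt k\,|\sin(\vartheta/2)|\ge\sqrt k\,|\vartheta|/\pi.$$
Then $\operatorname{Re}z=k-2\tau^2$, and (2.1) gives
$$|e^zF(z)|\le\|F\|e^{k-2\tau^2+2\sqrt j\tau}\le\|F\|e^{k+j/2}\exp\{-2(\tau-\sqrt j/2)_+^2\}.$$
The last factor is nonincreasing in $\tau$. Its average over $\vartheta$ is therefore at most $k^{-1/2}(\sqrt j/2+\sqrt{\pi/8})$. Cauchy's formula on $|z|=k$, together with $k!e^k/k^k\le e\sqrt k$, yields
$$|g(k)|\le e\big(\sqrt j/2+\sqrt{\pi/8}\big)e^{j/2}\|F\|\le4\sqrt j\,e^{j/2}\|F\|.\qquad∎$$

**Proof of Lemma 3.6.** Write $A=\log s$, and suppose that the lemma fails. Then, along a subsequence, there are $M=M_n\to\infty$ with $M\le A$ for which no pair has the four stated properties. We may also assume that $a_n=rA\to a\in[0,\infty]$.

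*Step 1: Duality.* Let $\mathcal N$ be the convex set of finitely supported pairs with $|\nu_0|\le1$ and $|\nu_1|\le M\psi$. Put $B=M\psi A\sqrt s$ and
$$\mathcal G=\Big\{g:\ \sum_{k\ge1}\omega_kg(k)^2\le B^2\Big\}.$$
This is a weakly compact ball in a real Hilbert space. Define
$$F_g(z)=e^{-z}\sum_{k\ge1}g(k)\frac{z^k}{k!},\qquad J(g;\nu_0,\nu_1)=\int(f-F_g)\,d\nu_1+\int F_g\,d\nu_0.$$
The function $J$ is affine in $g$ and in the pair, and weakly continuous in $g$. Moreover,
$$\min_{g\in\mathcal G}J=\int f\,d\nu_1-B\|\Delta\|.$$

By assumption, every pair in $\mathcal N$ has either $\int f\,d\nu_1<(1-\varepsilon)\psi$ or $B\|\Delta\|>M\psi\ge\int f\,d\nu_1$. In both cases the minimum is at most $(1-\varepsilon)\psi$.

Fan's minimax theorem (see [17, Theorem 5]) allows the exchange of minimum and supremum for a biaffine function that is continuous in a variable ranging over a compact convex set. Hence one $g\in\mathcal G$ has $J\le(1-\varepsilon)\psi$ on all of $\mathcal N$. Testing with the pairs $(\delta_\mu,0)$ and $(0,M\psi\delta_\mu)$ gives
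$$f(\mu)-1/M\le F_g(\mu)\le(1-\varepsilon)\psi,\qquad\mu\ge0.\tag{4.3}$$
If $a=\infty$, then $\psi\sim\mathcal C_r$, and (4.3) fails at the maximizer of $f$. So $a<\infty$, which implies $r\to0$ and $\mathcal C_r\to1$.

*Step 2: A limit in $\mathcal F_1$.* Since $|g(k)|\le B(k+2)$, we have
$$|F_g(z)|\le B(|z|+2)e^{|z|-\operatorname{Re}z}.$$
Put $\Phi^{(n)}(z)=F_g(z/A)/\psi$. We use $B/\psi\le A^2e^{A/2}$ and $|\xi^2|-\operatorname{Re}\xi^2=2(\operatorname{Im}\xi)^2$. On the strip $0\le\operatorname{Im}\xi\le A/2$, these give
$$|\Phi^{(n)}(\xi^2)|\le A^2e^A(2+|\xi|^2/A).$$
On the same strip, $|1-i\xi/A|^2\ge1+|\xi|^2/A^2$. For large $n$, the analytic function $\Phi^{(n)}(\xi^2)/(1-i\xi/A)^2$ is therefore bounded by $A^3e^A$ on the strip. By (4.3), it is bounded by 1 on the real line. The three-lines theorem yields
$$|\Phi^{(n)}(\xi^2)|\le|1-i\xi/A|^2\exp\Big\{2\Big(1+\frac{3\log A}A\Big)\operatorname{Im}\xi\Big\}$$
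on the strip.

Every complex number has a square root in the closed upper half-plane. By Montel's theorem, a subsequence of $\Phi^{(n)}$ thus converges locally uniformly to an entire function $\Phi$ with $|\Phi(\xi^2)|\le e^{2|\operatorname{Im}\xi|}$. Hence $\Phi\in\mathcal F_1$. By (4.3), $0\le\Phi\le1-\varepsilon$ on $[0,\infty)$, and
$$\psi\,\Phi^{(n)}(a_n\lambda)\ge e^{-r\lambda}(1-e^{-\lambda})-1/M,\qquad\lambda\ge0.\tag{4.4}$$

*Step 3: Contradiction.* Suppose that $a>0$. Then $\psi\to\Psi(a)$, and (4.4) shows that $\lambda\mapsto\Psi(a)\Phi(a\lambda)$ is feasible for $\Psi(a)$. Its norm is at most $(1-\varepsilon)\Psi(a)$, which is impossible.

Suppose that $a=0$. Then $\psi a_n\to1$ by Proposition 2.1(c). The derivatives of $\Phi^{(n)}$ converge locally uniformly, and $\Phi^{(n)}(0)=0$. The left side of (4.4) therefore tends to $\lambda\Phi'(0)$. Letting $\lambda\downarrow0$ gives $\Phi'(0)\ge1$.

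Bernstein's inequality states that differentiating a function of exponential type 2, bounded on $\mathbb R$, at most doubles its supremum norm there [4, Theorem 11.1.2]. Applying it twice to $\Phi(\xi^2)-(1-\varepsilon)/2$ gives $2\Phi'(0)\le2(1-\varepsilon)$. This is a contradiction. ∎

## 5. Discussion and conclusions

Under Condition 1.1, the adaptive risk guarantee of [19] extends to honest balls and prediction sets with the same constant exactly when $r\log s\to\infty$. Otherwise the size must be inflated by $\Psi(r\log s)$, and no change of predictive density reduces this factor.

The extremal functions $F_j$ need not be computed. One may instead use the better of the two explicit majorants $\Phi_b(j\,\cdot)$ with $b\tanh b=rj$ and $\mathcal C_r\Phi_b(j\,\cdot)$ with $b^2=\mathcal C_rrj$. The proof of Theorem 2.3 then still gives honesty, and Proposition 2.1 shows that the asymptotic size increases by at most $0.2\%$.

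Our size results are first-order. Coverage holds for every $n$, but the lower-order terms in $\hat\rho$ are conservative, and we have not studied them numerically. We do not treat bounded $s$, unbounded $r$, or $r$ as small as a power of $s/n$.

## Appendix A. Proofs of propositions in Section 2

### A.1. Proof of Proposition 2.1

This proof uses only Lemma 3.4 and (2.1).

(a) The classes $\mathcal F_a$ increase with $a$, so $\Psi$ is nonincreasing. If $F$ is feasible for $a$ and $c\ge1$, then $cF(\cdot/c)$ is feasible for $a/c$, because $c(1-e^{-\lambda/c})\ge1-e^{-\lambda}$. Thus $a\Psi(a)$ is nondecreasing.

Clearly $\Psi(a)\ge1$, and the infimum is attained by Montel's theorem. Suppose that a minimizer has norm 1. Then $h(\xi)=1-F(\xi^2)$ has exponential type and satisfies $0\le h(\xi)\le e^{-\xi^2}$ on $\mathbb R$. Its Fourier transform is entire because of the Gaussian decay, and compactly supported by the Paley–Wiener theorem. Hence $h=0$, contradicting $h(0)=1$.

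(b) The function $\Phi_b(a\,\cdot)$ is feasible by Lemma 3.4, which gives the upper bound.

For the lower bound, let
$$\Omega(z)=\frac{\sin(2\sqrt{z-b^2})}{\sqrt{z-b^2}}.$$
This function is entire, and $\Omega(0)>0$. Its zeros are $z_k=b^2+k^2\pi^2/4$ for $k\ge1$, with $\Omega'(z_k)=(-1)^k/(z_k-b^2)$.

Let $\Phi\in\mathcal F_1$. Consider the circles $|z-b^2|=R^2$ with $R=(2N+1)\pi/4$ and $N\to\infty$. On them,
$$|\sin(2\sqrt{z-b^2})|\ge c\exp\big(2|\operatorname{Im}\sqrt{z-b^2}|\big)$$
for an absolute constant $c>0$, and $\sqrt z=\pm\sqrt{z-b^2}+O(1/R)$. By (2.1), $|\Phi/\Omega|=O(R)$ there. The contour integrals of $\Phi(z)/\{z^2\Omega(z)\}$ therefore tend to zero. The residue theorem gives the interpolation formula
$$\Phi'(0)=\sum_{k\ge1}(-1)^{k+1}c_k\Phi(z_k),\qquad c_k=\Omega(0)\frac{z_k-b^2}{z_k^2}>0.$$

Let $\Sigma_o$ and $\Sigma_e$ be the sums of $c_k$ over odd and even $k$. Both are finite. Apply the formula to $\Phi_b$, using $\Phi_b'(0)=1/a$ and (4.2), to get
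$$1/a=\Sigma_o\coth^2b-\Sigma_e.$$

Now let $F$ be feasible for $\Psi(a)$, and put $\Phi=F(\cdot/a)\in\mathcal F_1$. Then $\Phi'(0)\ge1/a$. For even $k$, we have $\Phi(z_k)\ge1-\delta$, where $\delta=e^{-(b^2+\pi^2)/a}$. Therefore
$$\Sigma_o\|F\|\ge1/a+(1-\delta)\Sigma_e\ge(1-\delta)\Sigma_o\coth^2b.$$
Finally, $a\le b$ implies $(b^2+\pi^2)/a\ge2\pi$.

(c) Since $a\le b^2$, we have $\coth^2b\le1+b^{-2}\le1+1/a$. As $a\to0$, we have $b^2\sim a$ and
$$\coth^2b-1/a=\coth b\,(\coth b-1/b)=1/3+O(b^2).$$
The gap between the bounds in (b) is exponentially small in $1/a$. ∎

### A.2. Proof of Proposition 2.2

Fix $x$ and draw $Y'$ from $q^*(\cdot;x)$. The number of coordinates with $x_i=0$ and $Y_i'\ge1$ is binomial with mean at most $nH(1-p)=\mathcal C_r\hat s$. The mean of $rY_i'$ is at most $H$ if $x_i=0$, and equals $x_i+1$ otherwise.

Combine the pointwise bound of Lemma 3.1 with (4.1), and apply the inequalities of Chebyshev and Markov. This gives
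$$\log\operatorname{vol}S^{\rm cr}(x)\le c(x)\le\big(\mathcal C_r\hat s+C\sqrt{\hat s}\big)\{\log(n/\hat s)+\ell\}+C\Big(\hat s+\sum_ix_i\Big),$$
where $C$ depends only on $r$ and $\alpha$.

Let the $\theta_i$ independently equal $\lambda^*$ with probability $\beta=s/(2n)$, and zero otherwise. Then $\bar w=\mathcal C_rs/2$. Since $e^{-r\lambda^*}=p^r$,
$$\hat s=(1-p^r+o_P(1))\,s/2,\qquad\sum_iX_i=O_P(s).$$
It follows that
$$\log\operatorname{vol}S^{\rm cr}(X)\le(1-p^r+o_P(1))\,\bar w\log(1/\beta).$$
As $p^r\ge1/e$, Lemma 3.3 with $\varepsilon=1/4$ shows that the coverage under this prior tends to zero. The prior gives $\Theta[s]$ probability tending to one, which proves the claim. ∎
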